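# Learning to Detect Zero-Day Attacks Without Labels: Neural Anomaly Detection Against Arbitrary Attackers

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-day attacks are built to evade the deployed detector, so a guarantee averaged over random anomalies does not cover them. Starting from the synthetic-anomaly method of Zhou et al. (2024), we construct a neural detector with a guarantee on the attacks that actually occur. The detector receives a normal sample and then a stream of $T$ points, any of which may be chosen by an attacker. It rules on each point on arrival and never learns which points were attacks. Its synthetic anomalies are normal samples with flipped labels, which the live traffic gradually replaces.

With no assumption on the normal distribution, the detector competes with the best ReLU network chosen with knowledge of the attacks. When attacks form at most an $\varepsilon$ fraction of the stream, its expected number of errors is at most $1+O(\varepsilon)$ times that of the network, plus $O(V\log T/\varepsilon)$, where $V$ is the standard bound on the network's VC dimension.

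We also determine the difficulty of the problem for every normal distribution and every family of attack regions. The minimax number of errors lies between $m(T)/8$ and $4m(T)$, where $m(T)$ is the expected largest number of points, out of $T$ normal samples, that one region covers. Our method attains the upper bound. Seeing the whole stream in advance helps by at most a constant factor, and learning every label after the fact helps by at most a logarithmic factor.

## 1 Introduction

An anomaly detector learns what normal data look like and reports departures from them. In cybersecurity, the departures that matter most are zero-day attacks. No labeled example of such an attack exists, and its author shapes it to pass the defense.

A standard unsupervised approach trains a classifier to separate normal samples from *synthetic anomalies* drawn from a reference measure $\mu$ (Steinwart et al., 2005; Sipple, 2020). Zhou et al. (2024) analyzed this approach for ReLU networks. If the normal distribution $Q$ has a Hölder density $h$ with respect to $\mu$ and satisfies a noise condition, their classifier recovers the level set $\{h>\rho\}$ up to a set of small $\mu$-measure.

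That result leaves open the question that motivated it, for three reasons.

- An attacker does not sample from $\mu$, and can place every attack in the small set where the classifier is wrong.
- Realistic attacks need not lie in a low-density region. Zhou et al. themselves observe that their classifier can overfit to synthetic anomalies.
- Learning a level set costs a sample exponential in the dimension, even when the attack is simple.

We therefore ask directly: *can a detector that never sees a labeled attack do nearly as well as a network chosen with full knowledge of the attacks?*

We show that it can, provided it is retrained on the unlabeled traffic it monitors. We keep the ReLU networks, the hinge loss and the empirical risk minimization of Zhou et al., and make three changes. The synthetic anomalies are drawn from $Q$ itself. They are retired as live traffic takes their place. Finally, a point is scored by its effect on the optimal training loss.

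We prove three theorems.

1. The detector competes with the best ReLU network in hindsight, with leading constant close to one when attacks are rare. Its additional cost depends on the size of the network needed to describe the attack, and not on the regularity of $Q$ (Theorem 1).
2. For every $Q$ and every family of attack regions, one quantity determines the minimax number of errors up to universal constants. The same method attains it, and labels can improve on it only logarithmically (Theorem 2).
3. A committee of such detectors withstands an attacker who adapts to every past verdict (Theorem 3).

To our knowledge, earlier guarantees of this kind for general classes require either the entire test set in advance (Goldwasser et al., 2020) or labels during the stream (Goel et al., 2023).

Section 2 sets up the problem, Section 3 describes the method, and Section 4 states the theorems. Section 5 gives examples and shows what fails when parts of the method are removed. Sections 6 to 8 contain discussions, related works and a conclusion. All proofs are in the Supplementary Material.

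## 2 Problem Formulation

### 2.1 Model Anomaly Detection as a Game Against an Attacker

Let $Q$ be an unknown distribution of normal data on $\mathcal X\subseteq\mathbb R^d$. Normal points have label $1$ and attacks have label $-1$. The detector first receives an i.i.d. training sample from $Q$. Then, in each round $t=1,\dots,T$:

1. The attacker chooses $Y_t\in\{1,-1\}$. If $Y_t=-1$, it also chooses any point $x_t$. If $Y_t=1$, then $x_t$ is drawn from $Q$, independently of everything so far.
2. The detector sees $x_t$ and must accept it or flag it. It is never told $Y_t$.

Write $A=\{t:Y_t=-1\}$ for the set of attack rounds. The performance measure is
$$
\mathrm{Err}=\#\{\text{accepted attacks}\}+\#\{\text{flagged normal points}\}.
$$

The attacker knows $Q$ and the algorithm, sees all past points, and has unlimited computing power. It does not see the detector's training sample or random coins. We call it *probing* if it also sees the past verdicts, and *non-probing* otherwise.

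### 2.2 Two Benchmarks

The first benchmark is a detector chosen with knowledge of the attacks. For $f:\mathcal X\to\mathbb R$, let $\mathrm{Err}(f)$ be the number of errors made on the stream by the rule that flags $x$ when $f(x)\le0$. Its false alarm rate is $Q(f\le 0)$.

The second benchmark is the minimax error. Let $\mathcal C$ be a nonempty family of subsets of $\mathcal X$, called *attack regions*. One may think of a region as the set of inputs that exploit a given vulnerability. An attacker is *confined to* $\mathcal C$ if, almost surely, all its attacks lie in a single member of $\mathcal C$. It need not commit to that member in advance. Define
$$
\mathcal V_T(Q,\mathcal C)=\inf_{\text{detectors}}\ \sup_{\text{probing attackers confined to }\mathcal C}\ \mathbb E\,\mathrm{Err},
$$
where the detector may know $Q$ and $\mathcal C$. We will compare it with the *memorization number*
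$$
m(T)=\mathbb E\,\max_{C\in\mathcal C}\#\{i\le T:X_i\in C\},\qquad X_1,\dots,X_T\overset{\text{i.i.d.}}{\sim}Q. \tag{1}
$$
This counts how many normal samples the family can pass off as one attack.

## 3 Proposed Method — Empirical Risk Minimization with Retiring Synthetic Anomalies

### 3.1 ReLU Neural Network Function Class

Let $\sigma(u)=\max\{0,u\}$. For $L,w\ge1$, let $\mathcal F(L,w)$ consist of the networks
$$
f(x)=b^{(L+1)}+W^{(L+1)}\sigma\big(W^{(L)}\cdots\sigma(W^{(1)}x+b^{(1)})\cdots+b^{(L)}\big)
$$
with $L$ hidden layers of width $w$, scalar output and arbitrary real parameters. Let $W$ be the number of parameters.

By Bartlett et al. (2019), there is a universal $c_0\ge1$ such that the sets $\{f<0\}$, $f\in\mathcal F(L,w)$, have VC dimension at most
$$
V(L,w)=\lceil c_0WL\log W\rceil .
$$
Note that $V(L,w)\ge Lw$. Our hypothesis space is $\mathcal F=\bigcup_{L,w}\mathcal F(L,w)$, and $V(f)$ denotes the value of $V$ for the architecture of $f$.

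### 3.2 The Training Loss

Choose an integer $k\in\{1,\dots,T\}$ and set
$$
\varepsilon=k/T,\qquad n=2T+2k,\qquad n'=2T+k .
$$
Split a normal sample of size $n+n'\le 7T$ in two. The points $X_1,\dots,X_n$ keep the label $1$. The points $X'_1,\dots,X'_{n'}$ receive the label $-1$ and are our synthetic anomalies.

Let $\phi(u)=\max\{0,1-u\}$ be the hinge loss and let $\sigma_1(u)=\max\{-1,\min\{1,u\}\}$. For a finite list $U$ of points labeled $-1$, the optimal training loss is
$$
\mathcal L(U)=\inf_{f\in\mathcal F}\Big\{\frac12\sum_{i=1}^n\phi\big(\sigma_1(f(X_i))\big)+\frac12\sum_{u\in U}\phi\big(-\sigma_1(f(u))\big)+\Omega(f)\Big\}, \tag{2}
$$
with size penalty $\Omega(f)=8\varepsilon^{-1}V(f)\log(8T)$. Lists are counted with multiplicity, and $+$ denotes concatenation.

### 3.3 The Detector

In round $t$ the detector takes three steps.

1. **Retire.** Draw an independent $R_t$ with $\mathbb P(R_t=r)=2^{-r}$ for $r\ge1$. Keep only the first $J_t=\max\{0,\,n'-R_1-\dots-R_t\}$ synthetic anomalies.
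2. **Merge.** Label all past traffic $-1$ and form $U_t=(X'_1,\dots,X'_{J_t},x_1,\dots,x_{t-1})$.
3. **Score.** Flag $x_t$ with probability $s_t(x_t)$, where
$$
s_t(x)=1-\big[\mathcal L(U_t+x)-\mathcal L(U_t)\big]\in[0,1]. \tag{3}
$$

A point is thus flagged when it costs almost nothing to explain it as one more anomaly. Each round needs two empirical risk minimizations. The synthetic anomalies stand in for traffic that has not yet arrived. A new normal point is exchangeable with them, so it can stand out no more often than they do.

## 4 Theoretical Guarantee of the Detector

**Theorem 1.** *Let $Q$ be any distribution. Against every non-probing attacker, the detector of Section 3 satisfies*
$$
\mathbb E\,\mathrm{Err}\le\inf_{f\in\mathcal F}\Big\{\mathbb E\,\mathrm{Err}(f)+2\big(\varepsilon T+\mathbb E|A|\big)\,Q(f\le0)+\frac{9}{\varepsilon}V(f)\log(8T)\Big\}. \tag{4}
$$
*Moreover, let $\varepsilon=1$ and let $B$ be a constant. If almost surely some $f\in\mathcal F$, possibly depending on the realized stream, satisfies*
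$$
\#\{t\in A:f(x_t)>0\}+4T\,Q(f\le0)+9V(f)\log(8T)\le B, \tag{5}
$$
*then $\mathbb E\,\mathrm{Err}\le B$.*

The proof is in Supplement 4. Suppose that $\mathbb E|A|\le\varepsilon T$ and $\varepsilon\le1/2$. Then $\mathbb E\,\mathrm{Err}(f)\ge T\,Q(f\le0)/2$, so (4) gives
$$
\mathbb E\,\mathrm{Err}\le\inf_{f\in\mathcal F}\Big\{(1+8\varepsilon)\,\mathbb E\,\mathrm{Err}(f)+\frac9\varepsilon V(f)\log(8T)\Big\}.
$$
Some dependence on $|A|$ is unavoidable, because an attacker who fills every round with samples from $Q$ cannot be told from no attacker.

The second statement covers floods of any size. If a network $f$ flags all the attacks and has false alarm rate $O(1/T)$, then the detector makes $O(V(f)\log T)$ expected errors in total. The attacks may lie where the normal density is highest. The dimension $d$ enters only through the parameter count of $f$.

A longer stream can be processed in blocks of length $T$ with the same training sample. The theorem then applies to each block, with a different $f$ in each.

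The next theorem shows that the method is optimal in every instance. Here $\mathcal X$ may be any measurable space. We run the detector with $\varepsilon=1$, replacing (2) by
$$
\mathcal L(U)=\min_{C\in\mathcal C}\#\{u\in U:u\notin C\}. \tag{6}
$$
This version uses $3T$ synthetic anomalies and no other information about $Q$.

**Theorem 2.** *For every $Q$, every $\mathcal C$ and every $T\ge1$,*
$$
\tfrac18\,m(T)\le\mathcal V_T(Q,\mathcal C)\le4\,m(T).
$$
*More precisely:*

*(a) The detector satisfies $\mathbb E\,\mathrm{Err}\le4m(T)$ against every non-probing attacker confined to $\mathcal C$. If it redraws its synthetic anomalies and $J_t$ independently in each round, the same bound holds against probing attackers.*

*(b) There is a randomized attacker confined to $\mathcal C$, who fixes all attacks before the stream begins, against whom every detector has $\mathbb E\,\mathrm{Err}\ge m(T)/8$. This holds even if the detector knows $Q$ and the attacker's strategy, and sees the whole stream before giving any verdict.*

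*(c) Suppose $m(T)>0$ and the detector in (b) is also told $Y_t$ after its $t$-th verdict. Against the same attacker it still has*
$$
\mathbb E\,\mathrm{Err}\ge\frac{m(T)}{12\log\big(eT/m(T)\big)} .
$$

The proof is in Supplement 5. The theorem needs no bound on VC dimension or entropy. It implies that a vanishing error rate is achievable exactly when $m(T)/T\to0$, and that this criterion is the same with and without labels. The quantity $m(T)$ can be estimated from normal data alone, since it equals $T-\mathbb E\,\mathcal L(X'_1,\dots,X'_T)$ for the loss (6).

A probing attacker could use the verdicts to learn about a fixed training sample. A committee prevents this without fresh data in every round.

**Theorem 3.** *Let $\varepsilon=1$, $B\ge1$ and $\delta\in(0,1)$, and set*
$$
M=256\big(B+\log(2/\delta)\big),\qquad K=\big\lceil32\big((M+1)\log T+\log(2/\delta)\big)\big\rceil .
$$
*Run $K$ independent copies of the detector of Section 3, each with its own training sample. Flag $x_t$ when their average score exceeds $1/2$. Against every probing attacker, the following holds with probability at least $1-\delta$: if some $f\in\mathcal F$ satisfies (5), then $\mathrm{Err}\le M$.*

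The proof is in Supplement 6.

## 5 Examples and Ablations

### 5.1 Examples

**ReLU attack regions.** Let $Q$ be uniform on $[0,1]^d$, let $w\ge3$ and $\beta\in(0,1)$, and take
$$
\mathcal C=\big\{\{f\le0\}:f\in\mathcal F(1,w),\ Q(f\le0)\le\beta\big\}.
$$
A halfspace of mass $\beta$ shows that $m(T)\ge\beta T$. Any $d$ points lie on a hyperplane, and three ReLU units cut out an arbitrarily thin slab around it. Hence also $m(T)\ge\min\{T,d\lfloor w/3\rfloor\}$.

For $W\le T$, Theorem 2 gives a lower bound of order $\beta T+W$. Theorem 1 gives $4\beta T+O(W\log W\log T)$ without knowledge of $Q$, $\beta$ or $w$. So (5) is optimal here up to logarithms.

**Infinite VC dimension.** Let $Q$ be uniform on the unit square, and suppose the attacks lie on an unknown increasing curve. Then $m(T)$ is the expected length of the longest increasing subsequence of a random permutation, which is asymptotic to $2\sqrt T$ (Romik, 2015). Thus $\mathcal V_T$ has order $\sqrt T$. Arias-Castro et al. (2005) study the covering count in (1) for many other classes of curves and surfaces.

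**The value of labels.** Let $\mathcal C$ be a partition into $T$ cells of equal mass. Then $m(T)$ is the expected maximum load of $T$ balls in $T$ bins, which has order $\log T/\log\log T$. A detector that receives labels can flag the cell of the first attack and make at most two expected errors. The logarithm in Theorem 2(c) is therefore needed, up to a factor $\log\log T$.

### 5.2 Ablations

Call a detector *static* if it applies one rule, fixed after training, to each point separately. The classifier of Zhou et al. is static, and so is the exact level-set rule it estimates.

**Proposition 1.** *If $Q$ has no atoms, every static detector makes at least $T/2$ expected errors against some non-probing attacker for which (5) holds with $B=O_d(\log(8T))$.*

Retraining alone does not suffice either.

**Proposition 2.** *There are $Q$ and $\mathcal C$ on $[0,1]^2$ with $m(T)=1$, and a non-probing attacker confined to $\mathcal C$, with the following property. If the synthetic anomalies are omitted, or are drawn uniformly from $[0,1]^2$, then the detector given by (3) and (6) almost surely errs in all $T$ rounds.*

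With synthetic anomalies from $Q$, the same detector makes at most four expected errors, by Theorem 2.

## 6 Discussions

Our error count treats every inserted point as an attack. An attacker might also insert harmless decoys, outside its attack region, to disturb the detector. Theorem 1 still applies, but its benchmark is then charged for the decoys. The following variant is unaffected by them, at a slower rate.

**Proposition 3.** *Suppose $Q$ is known and $m(T)>0$. There is a detector that uses no labels and has two properties against every probing attacker, confined or not. Its expected number of false alarms is at most $\sqrt{T\,m(T)}$, and every $C\in\mathcal C$ contains at most $2\sqrt{T\,m(T)}$ accepted points.*

Our results have limits. They bound total errors, so a very short campaign may pass unnoticed, which Theorem 2 shows to be unavoidable. They assume that the training sample is clean and secret. Like the theory of Zhou et al., they assume exact empirical risk minimization. We make no claim about gradient-based training, and we report no experiments.

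## 7 Related Works

### 7.1 Classification Against Synthetic Anomalies

Steinwart et al. (2005) reduce level-set estimation to classification. Sipple (2020) applies the idea with neural networks, Zhou et al. (2024) prove rates for them, and Lau et al. (2025) add labeled anomalies. The risk bounds in this literature average over a fixed anomaly distribution.

### 7.2 Detection with an Unlabeled Test Batch

Blanchard, Lee and Scott (2010) classify normal data against an i.i.d. contaminated sample and thereby adapt to the unknown anomaly distribution. Marandon et al. (2024) mix held-out normal samples into the test batch to control the false discovery rate. Their use of exchangeability anticipates ours.

Goldwasser et al. (2020) allow adversarial test points and obtain error and rejection rates of order $\sqrt{V/T}$, up to logarithms, for classes of VC dimension $V$. Kalai and Kanade (2021) study a version with a cost for abstaining. All these methods see a test batch before deciding. Proposition 3 is a sequential counterpart of the guarantee of Goldwasser et al.

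### 7.3 Sequential Prediction with Adversarial Injections

Our model of the stream comes from Goel et al. (2023), who study prediction with abstention and prove an $O(V^2\log T)$ bound when $Q$ is known. Edelman and Goel (2026), Yu and Blanchard (2026) and Blanchard et al. (2026) treat unknown $Q$, and Montasser (2026) treats an agnostic version.

In this line of work the learner receives true class labels during the stream, at least when it predicts, and harmless injections are permitted. Our detector receives a clean normal sample and no feedback. Neither setting contains the other.

## 8 Conclusion

Synthetic anomalies can yield guarantees against deliberately chosen attacks when they are drawn from the normal distribution and gradually replaced by live traffic. The resulting neural detector competes with a network that knows the attacks. For any family of attack regions, the unavoidable number of errors is, up to constants, the number of normal samples the family can memorize. Whether efficient training can achieve the same guarantees remains open.

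---

# Supplementary Material

## 1 Remarks

**Measurability.** The infimum in (2) may be restricted to rational parameters, so it is measurable. For a general family $\mathcal C$ we assume throughout that, for each $j$, the set of $j$-tuples contained in some member of $\mathcal C$ is measurable. Logarithms are natural.

**Results used.** Besides the VC bound in Section 3.1, the proofs use three classical facts.

- A class of VC dimension at most $V$ has at most $(N+1)^V$ traces on $N$ points (Sauer, 1972).
- The moment generating function of a sum sampled without replacement is at most that of the corresponding sum sampled with replacement (Hoeffding, 1963, Theorem 4).
- An average of $K$ independent $[0,1]$-valued variables exceeds its mean by $u>0$ with probability at most $e^{-2Ku^2}$ (Hoeffding, 1963).

## 2 Discussion of Novelty and Theoretical Significance

Predicting with a difference of two optimal losses, with random samples standing in for the future, is the random playout method of Cesa-Bianchi and Shamir (2011) and Rakhlin et al. (2012). Haghtalab et al. (2022) use a random number of such samples. Those algorithms learn from revealed labels.

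The new step in our upper bound removes the labels. The number of errors equals $|A|$, minus the number of flags, plus twice the number of false alarms. The geometric retirement schedule makes the retired synthetic anomalies pay for that last term in expectation.

The lower bound rests on the notion of a spread measure (Alweiss et al., 2021; Frankston et al., 2021). We use the idea of Mossel et al. (2022) of comparing a planted set with a posterior sample. We turn the maximizer in (1) into a spread attack and bound the overlap by Jensen's inequality. This handles attacks of random size and loses no logarithm.

## 3 Auxiliary Lemmas

We treat both losses together. Let $\mathcal A$ be a class of functions $a:\mathcal X\to[0,1]$. Let $\Lambda(a)\ge0$ be an integrable penalty, independent of the synthetic anomalies and of the $R_t$. Define
$$
G(U)=\sup_{a\in\mathcal A}\Big\{\sum_{u\in U}a(u)-\Lambda(a)\Big\}.
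$$

- For (2), take $a_f=(1-\sigma_1\circ f)/2$ and $\Lambda(a_f)=\sum_{i\le n}a_f(X_i)+\Omega(f)$.
- For (6), take $a=\mathbb 1_C$ and $\Lambda=0$.

In both cases $\mathcal L(U)=|U|-G(U)$. Write $S_j=(X'_1,\dots,X'_j)$ and $H_t=(x_1,\dots,x_t)$. Then
$$
s_t(x)=G(S_{J_t}+H_{t-1}+x)-G(S_{J_t}+H_{t-1}),\qquad 0\le s_t(x)\le\sup_a a(x).
$$

For a fixed sequence $x_1,\dots,x_T$, let $\bar s_t(x)$ be the mean of $s_t(x)$ over the training sample and the $R_t$. Set
$$
p_t=\int\bar s_t\,dQ,\qquad \Delta=\sum_{t=1}^T\bar s_t(x_t)-2\sum_{t=1}^Tp_t,\qquad m_1=\int\sup_a a\,dQ\le1 .
$$
Both $\bar s_t$ and $p_t$ are deterministic functions of $H_{t-1}$.

**Lemma 1.** *For every sequence $x_1,\dots,x_T$ and every $a\in\mathcal A$,*
$$
\Delta\ge\sum_{t=1}^Ta(x_t)-\mathbb E\Lambda(a)-\mathbb E\,G(S_{n'})-\frac{m_1}{\varepsilon}.
$$

*Proof.* Put $J_0=n'$ and let
$$
D_t=G(S_{J_{t-1}}+H_{t-1})-G(S_{J_t}+H_{t-1})
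$$
be the decrease caused by retirement in round $t$. Telescoping gives
$$
\sum_t s_t(x_t)-\sum_tD_t=G(S_{J_T}+H_T)-G(S_{n'})\ge\sum_ta(x_t)-\Lambda(a)-G(S_{n'}). \tag{7}
$$

For $0\le j<n'$, define
$$
q_t(j)=\mathbb E\big[G(S_{j+1}+H_{t-1})-G(S_j+H_{t-1})\big]\in[0,m_1].
$$
The point $X'_{j+1}$ has law $Q$ and is independent of $(S_j,\Lambda)$. Also, $J_t\le n'-1$, and $J_t$ is independent of the training sample. Hence $p_t=\mathbb E\,q_t(J_t)$.

Since $\mathbb P(R_t\ge r)=2\,\mathbb P(R_t=r)$,
$$
\mathbb E[D_t\mid J_{t-1}=i]=\sum_{r=1}^i\mathbb P(R_t\ge r)\,q_t(i-r)=2\sum_{r=1}^i\mathbb P(R_t=r)\,q_t(i-r).
$$
Therefore
$$
\mathbb ED_t=2\,\mathbb E\big[q_t(J_t)\mathbb 1\{R_t\le J_{t-1}\}\big]\ge2p_t-2m_1\mathbb P(R_t>J_{t-1}). \tag{8}
$$

The event $R_t>J_{t-1}$ implies $R_1+\dots+R_t>n'$. The partial sums are strictly increasing integers, so this happens for at most $(R_1+\dots+R_T-n')_+$ values of $t$. Each $R_t$ has mean $2$ and variance $2$, and $(y-k)_+\le y^2/(4k)$ for all real $y$. As $n'=2T+k$,
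$$
\sum_t\mathbb P(R_t>J_{t-1})\le\frac{2T}{4k}=\frac1{2\varepsilon}.
$$
Summing (8) gives $\sum_t\mathbb ED_t\ge2\sum_tp_t-m_1/\varepsilon$. Taking expectations in (7) completes the proof. ∎

For a labeled stream, define
$$
\bar e=\sum_{t\in A}\big(1-\bar s_t(x_t)\big)+\sum_{t\notin A}\bar s_t(x_t).
$$

**Lemma 2 (Error decomposition).** *Suppose the attacker is non-probing, or the detector redraws all its samples and coins in each round. Then $\mathbb E\,\mathrm{Err}\le\mathbb E\big[|A|-\Delta\big]$.*

*Proof.* In either case, given the labeled stream up to round $t$, the detector flags $x_t$ with probability $\bar s_t(x_t)$. Thus
$$
\mathbb E\,\mathrm{Err}=\mathbb E\,\bar e=\mathbb E\Big[|A|-\sum_t\bar s_t(x_t)+2\sum_{t\notin A}\bar s_t(x_t)\Big].
$$
Given the past and the event $t\notin A$, the point $x_t$ has law $Q$. Hence $\mathbb E\sum_{t\notin A}\bar s_t(x_t)=\mathbb E\sum_{t\notin A}p_t\le\mathbb E\sum_tp_t$. ∎

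## 4 Proof of Theorem 1

### 4.1 Upper Bound of the Estimation Error

**Lemma 3.** *For the loss (2), $\mathbb E\,G(S_{n'})\le0$.*

*Proof.* For a set $C$, let $Z(C)=\#\{j:X'_j\in C\}-\#\{i:X_i\in C\}$. Write $a_f=\int_0^1\mathbb 1\{a_f>u\}\,du$. For $0<u<1$ we have $\{a_f>u\}=\{f-1+2u<0\}$, and $f-1+2u$ has the same architecture as $f$. Therefore
$$
G(S_{n'})\le\sup_{L,w}\ \max_{f\in\mathcal F(L,w)}\big\{Z(\{f<0\})-\Omega(f)\big\}.
$$

Condition on the pooled sample of $n+n'$ points, so that the split into two parts is uniformly random. Let $\lambda=\log(n/n')$. If $C$ contains $c$ pooled points, then $Z(C)$ is a sum of $c$ signs drawn without replacement from $n'$ plus signs and $n$ minus signs. By Hoeffding's comparison,
$$
\mathbb E\,e^{\lambda Z(C)}\le\Big(\frac{n'e^{\lambda}+ne^{-\lambda}}{n+n'}\Big)^c=1 .
$$

Each architecture has at most $(n+n'+1)^{V(L,w)}\le(8T)^{V(L,w)}$ traces on the pooled sample. Moreover $\lambda\ge(n-n')/n\ge\varepsilon/4$, so $\lambda\Omega(f)\ge2V(f)\log(8T)$. It follows that
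$$
\mathbb E\,e^{\lambda G(S_{n'})}\le\sum_{L,w\ge1}(8T)^{-V(L,w)}\le\sum_{L,w\ge1}8^{-Lw}\le1 .
$$
Jensen's inequality gives the claim. ∎

### 4.2 Combining the Bounds

Fix $f\in\mathcal F$. The network $cf-1$ has the same architecture, and $a_{cf-1}\to\mathbb 1\{f\le0\}$ pointwise as $c\to\infty$. Apply Lemmas 1 and 3 to these networks, and use dominated convergence and $m_1\le1\le V(f)\log(8T)$. For every sequence and every $f$ we obtain
$$
\Delta\ge\#\{t:f(x_t)\le0\}-n\,Q(f\le0)-\frac9\varepsilon V(f)\log(8T). \tag{9}
$$

Next,
$$
|A|-\#\{t:f(x_t)\le0\}=\mathrm{Err}(f)-2\,\#\{t\notin A:f(x_t)\le0\}.
$$
For fixed $f$, the last count has mean $(T-\mathbb E|A|)\,Q(f\le0)$. Since $n=2T+2\varepsilon T$, Lemma 2 and (9) give (4).

Now let $\varepsilon=1$, so that $n=4T$. We have
$$
\#\{t:f(x_t)\le0\}\ge|A|-\#\{t\in A:f(x_t)>0\}.
$$
Thus, on every stream for which some $f$ satisfies (5), inequality (9) yields
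$$
|A|-\Delta\le B. \tag{10}
$$
Lemma 2 gives the second statement. ∎

## 5 Proof of Theorem 2

### 5.1 The Upper Bound

For the loss (6) we have $\Lambda=0$, $m_1=m(1)$ and $\mathbb E\,G(S_{n'})=m(3T)$. The function $m$ is nondecreasing and subadditive. On each realized stream, apply Lemma 1 with $a=\mathbb 1_C$, where $C$ contains all the attacks. This gives
$$
|A|-\Delta\le m(3T)+m(1)\le4m(T).
$$
Part (a) follows from Lemma 2.

### 5.2 The Attacker

Write $[T]=\{1,\dots,T\}$. The attacker privately draws $Z_1,\dots,Z_T$ i.i.d. from $Q$. It also draws an independent set $I\subseteq[T]$ that contains each index independently with probability $1/4$.

Call a set of indices *coverable* if the corresponding $Z_t$ lie in one member of $\mathcal C$. Let $A$ be a largest coverable subset of $I$, with ties broken by a fixed order. The attacker sends $x_t=Z_t$ for $t\in A$ and leaves the other rounds normal. It is confined to $\mathcal C$.

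Intersecting a largest coverable subset of $[T]$ with $I$ shows that
$$
\mathbb E|A|\ge m(T)/4. \tag{11}
$$

Let $\kappa(D\mid z)$ be the probability, over $I$, that $A=D$ when $Z=z$. Since $A\subseteq I$,
$$
\sum_{D\supseteq E}\kappa(D\mid z)\le4^{-|E|}\qquad\text{for all }z\in\mathcal X^T\text{ and }E\subseteq[T]. \tag{12}
$$

For $x\in\mathcal X^T$ define
$$
g_D(x)=\int\kappa(D\mid x_D,z_{D^c})\,dQ^{\otimes D^c}(z_{D^c}),\qquad g(x)=\sum_Dg_D(x).
$$
The function $g_D$ depends only on $x_D$. The normal points are independent of $(Z,I)$, so the joint law of $A$ and the stream $x$ is
$$
\mathbb P(A=D,\ dx)=g_D(x)\,Q^{\otimes T}(dx).
$$
Thus $g$ is the density of the stream, and the posterior probability of $D$ is $g_D(x)/g(x)$. The density $g$ is bounded, and nonnegativity of relative entropy gives
$$
\mathbb E\log g(x)=\int g\log g\,dQ^{\otimes T}\ge0. \tag{13}
$$

### 5.3 The Lower Bound Without Labels

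Given $x$, let $A'$ be a draw from the posterior, independent of $A$. Apply Jensen's inequality conditionally on $(A,x)$, and then (13):
$$
(\log4)\,\mathbb E|A\cap A'|\le\mathbb E\log\frac{\sum_Dg_D(x)4^{|A\cap D|}}{g(x)}\le\mathbb E\log\sum_Dg_D(x)4^{|A\cap D|}. \tag{14}
$$

Given $(A,x_A)$, the remaining coordinates of $x$ are i.i.d. from $Q$. If $D\cap A=E$, then $D\setminus E$ is disjoint from $A$, so
$$
\mathbb E[g_D(x)\mid A,x_A]=\int\kappa(D\mid x_E,z_{E^c})\,dQ^{\otimes E^c}(z_{E^c}).
$$
Group the sets $D$ according to $E=D\cap A$ and apply (12):
$$
\mathbb E\Big[\sum_Dg_D(x)4^{|A\cap D|}\ \Big|\ A,x_A\Big]\le\sum_{E\subseteq A}4^{|E|}\,4^{-|E|}=2^{|A|}.
$$
A second application of Jensen's inequality bounds the right side of (14) by $(\log2)\,\mathbb E|A|$. Hence
$$
\mathbb E|A\cap A'|\le\tfrac12\,\mathbb E|A|.
$$

Let $\pi_t=\mathbb P(t\in A\mid x)$. The detector's training sample and coins are independent of $(A,x)$. Given $x$, it therefore errs in round $t$ with probability at least $\min\{\pi_t,1-\pi_t\}\ge\pi_t-\pi_t^2$. Summing over $t$ and using (11),
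$$
\mathbb E\,\mathrm{Err}\ge\mathbb E|A|-\mathbb E|A\cap A'|\ge\tfrac12\,\mathbb E|A|\ge\tfrac18\,m(T).
$$
This proves (b).

### 5.4 The Lower Bound With Labels

Write $m=m(T)$, and let $\mathsf H$ denote entropy. By (12), $g_D\le4^{-|D|}$. Together with (13) and (11), this gives
$$
\mathsf H(A\mid x)=\mathbb E\log\frac{g(x)}{g_A(x)}\ge(\log4)\,\mathbb E|A|\ge\frac m3 .
$$

Let $\omega$ denote the detector's training sample and coins, and let $\mathcal E=\mathbb E\,\mathrm{Err}$. Given $(x,\omega)$, the error indicators determine the labels recursively. Indeed, the earlier labels determine the $t$-th verdict, and that verdict with the $t$-th indicator determines $Y_t$.

Subadditivity of entropy and concavity of the binary entropy $\mathsf H_2$ now give
$$
\frac m3\le \mathsf H(A\mid x)=\mathsf H(A\mid x,\omega)\le T\,\mathsf H_2(\mathcal E/T)\le\mathcal E\log\frac{eT}{\mathcal E}.
$$

The function $u\mapsto u\log(eT/u)$ is increasing on $(0,T]$. Put $\ell=\log(eT/m)\ge1$. At $u=m/(12\ell)$ the function equals
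$$
\frac m{12\ell}\,(\ell+\log12+\log\ell)\le\frac m{12\ell}\,(2\ell+1.5)<\frac m3 .
$$
Hence $\mathcal E\ge m/(12\ell)$, which is (c). ∎

## 6 Proof of Theorem 3

Put $\ell=\log(2/\delta)$.

**Step 1: the mean score is accurate on the realized stream.** In a normal round, $x_t$ has law $Q$ given the whole past. Since $e^s\le1+(e-1)s$ on $[0,1]$,
$$
\mathbb E\big[e^{\bar s_t(x_t)}\mid\text{past},\ t\notin A\big]\le e^{(e-1)p_t}.
$$
Thus $\exp\sum_{t\notin A}\big(\bar s_t(x_t)-(e-1)p_t\big)$ has mean at most $1$. Set
$$
u=\sum_{t\notin A}\bar s_t(x_t),\qquad v=\sum_{t\in A}\big(1-\bar s_t(x_t)\big),\qquad p=\sum_tp_t .
$$
By Markov's inequality, $u\le(e-1)p+\ell$ with probability at least $1-\delta/2$.

If some $f$ satisfies (5), then (10) reads $v+2p\le u+B$. The two inequalities give $v+(3-e)p\le B+\ell$. Since $v,p\ge0$,
$$
\bar e=u+v\le(e-1)p+v+\ell\le\frac{e-1}{3-e}(B+\ell)+\ell\le8(B+\ell). \tag{15}
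$$

**Step 2: the committee is accurate on any fixed stream.** Fix a labeled stream of length $\tau\le T$. For copy $j$, let
$$
e^{(j)}=\sum_{t\le\tau}\big|s_t^{(j)}(x_t)-\mathbb 1\{t\in A\}\big| .
$$
These variables are i.i.d. and nonnegative. Their mean $\bar e_\tau$ is the sum defining $\bar e$, restricted to $t\le\tau$.

Call copy $j$ *good* if $e^{(j)}\le8\bar e_\tau$. Each copy is good with probability at least $7/8$. By Hoeffding's inequality, at least $3K/4$ copies are good, except with probability $e^{-K/32}$.

Suppose this is so. Whenever the committee errs in round $t$, the $K$ terms $|s_t^{(j)}(x_t)-\mathbb 1\{t\in A\}|$ sum to at least $K/2$, so the good copies contribute at least $K/4$. Their total contribution over all rounds is at most $8K\bar e_\tau$. Hence
$$
\#\{\text{committee errors up to round }\tau\}\le32\,\bar e_\tau. \tag{16}
$$

**Step 3: few streams need to be considered.** Draw $\xi_1,\dots,\xi_T$ i.i.d. from $Q$ in advance, and use $\xi_t$ whenever round $t$ is normal. Condition on these points and on the attacker's coins.

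Let $M_0=\lfloor M\rfloor+1$. For each $E\subseteq[T]$ of size $M_0$, run the attacker until round $\max E$, feeding it verdicts that are wrong exactly in the rounds of $E$. This defines at most $T^{M_0}$ labeled streams, none of which depends on the committee. By Step 2, inequality (16) holds on all of them, except with probability $T^{M_0}e^{-K/32}\le\delta/2$.

Suppose that this event and the event of Step 1 both hold, and that some $f$ satisfies (5). If the committee makes at least $M_0$ errors, let $E$ consist of its first $M_0$ error rounds. Up to round $\max E$, the realized stream is the stream indexed by $E$. Then (16) and (15) give
$$
M_0\le32\,\bar e\le256(B+\ell)=M,
$$
a contradiction. ∎

## 7 Proofs of the Propositions

**Proof of Proposition 1.** Let $r(x)$ be the probability, over training and coins, that the static detector flags $x$.

If $\int r\,dQ\ge1/2$, the attacker sends nothing, and we take $f\equiv1$. Otherwise some point $z$ has $r(z)<1/2$. The attacker sends $z$ in every round, and we take $f(x)=\|x-z\|_1$, which lies in $\mathcal F(1,2d)$.

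In both cases the detector makes at least $T/2$ expected errors, while $f$ misses no attack and has $Q(f\le0)=0$. ∎

**Proof of Proposition 2.** Take the disjoint union of $[0,1]$ and the set of nonempty finite sequences in $[0,1]$. Identify it, by a Borel isomorphism, with a line segment in $[0,1]^2$. Let $Q$ be uniform on the copy of $[0,1]$.

For a finite sequence $z$, possibly empty, and a number $u$ that is not an entry of $z$, let $C_{z,u}$ consist of $u$ and all nonempty prefixes of $z$. Let $\mathcal C$ be the family of these sets. Each contains exactly one point of the copy of $[0,1]$, so $m(T)=1$.

The attacker leaves the odd rounds normal. They produce points $u_1,u_2,\dots$, which are almost surely distinct. In round $2j$ it sends $z_j=(u_1,\dots,u_j)$. All attacks are prefixes of the last one, so the attacker is confined to $\mathcal C$.

Uniform synthetic anomalies almost surely miss the segment and do not affect $G$. Once $u_j$ has arrived, the largest number of stream points in one region is $j$, attained by $z_1,\dots,z_{j-1},u_j$. Once $z_j$ has arrived it is still $j$, because a region containing $z_j$ contains none of $u_1,\dots,u_j$. So every normal point has score $1$ and every attack has score $0$. ∎

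**Proof of Proposition 3.** Let $G(U)=\max_{C\in\mathcal C}\#\{u\in U:u\in C\}$ and $\theta=\sqrt{m(T)/T}$. For a list $H$, put $\Phi(H)=\mathbb E\,G(S_{T-1}+H)$. The detector keeps the list $H$ of points it has accepted, and flags $x$ when $\Phi(H+x)-\Phi(H)>\theta$.

Each accepted point raises $\Phi$ by at most $\theta$. At the end,
$$
G(H)\le\Phi(H)\le m(T)+\theta T\le2\sqrt{T\,m(T)}.
$$

To bound false alarms, fix $H$ and consider a region attaining $G(S_T+H)$. Deleting $X'_i$ lowers $G$ by at most $1$, and only if $X'_i$ lies in that region. By exchangeability,
$$
\int\big[\Phi(H+x)-\Phi(H)\big]dQ(x)=\frac1T\,\mathbb E\sum_{i=1}^T\big[G(S_T+H)-G((S_T\setminus X'_i)+H)\big]\le\frac{m(T)}T .
$$
The integrand is nonnegative, so by Markov's inequality a normal point is flagged with probability at most $m(T)/(T\theta)$. Summing over the rounds bounds the expected number of false alarms by $m(T)/\theta=\sqrt{T\,m(T)}$. ∎
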